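# A Short Proof That Noise Can Improve Information Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract**

Le, Subramanian and Berry showed that a planner can sometimes raise the welfare of sequential Bayesian agents by making the public record of their actions noisier. For their model (two equally likely states, symmetric binary signals and recording errors, and ties broken by the private signal), they found the asymptotically optimal amount of added noise and the error rate above which it is positive. We give a short, self-contained proof of this theorem. A cascade is exactly as reliable as the evidence that starts it, and that evidence exceeds the weight of a private signal by at most the weight of one report. These two facts suffice, and no absorption problem has to be solved. With one path count we also recover their theorems on individual agents, and extend their ordering of the agents who benefit from the low-noise region to all error rates below 1/2.

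**Index Terms**

Bayesian Learning, Information Cascades, Observation Errors, Overshoot.

## I. Introduction

Suppose that customers decide one after another whether to buy a product of unknown quality. Each has a private signal and can read a public list of earlier decisions. Once the list is lopsided enough, a rational customer follows it regardless of his signal, and the list stops accumulating information. This is the *information cascade* of [1], [2].

Le, Subramanian and Berry [3] let each entry of the list be wrong with probability $\epsilon$. Errors make each entry less informative, but they also postpone the cascade. The main result of [3], its Theorem 3, determines when the second effect wins and how much noise a planner should then add. In that case all but finitely many agents gain. This paper gives a simpler proof.

### A. Contributions

First, we prove that theorem for all the parameters allowed in [3] (Theorem 1 below). The proof uses Bayes' rule and the following inequality: the least multiple of $d>0$ exceeding $L$ is at most $L+d$.

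Second, we give short proofs of Theorems 1, 2 and 4 of [3], which concern individual agents. The last is proved in [3] for the low-noise region, and we obtain it for all error rates below $1/2$. The proof of the main theorem uses none of these results.

Section II sets up the model. Sections III and IV contain the entire proof of the main theorem. Section V treats individual agents, and Section VI concludes.

### B. Related work

We group earlier work by how it answers one question: how likely is a cascade to be correct?

One approach conditions on the state and analyzes an absorbing random walk. In [3], generating functions give a trigonometric formula for the absorption time and then the limiting welfare. A comparison theorem for Markov chains and a coupling give monotonicity between consecutive error thresholds, and Theorem 3 is deduced from that monotonicity. Liu and Rahimian [4] meet the same walk in a privacy setting and find the probability of a correct cascade by gambler's ruin techniques. On either route, one solves an absorption problem and must then compare infinitely many local maxima of the welfare, a comparison that [3] leaves implicit. We avoid the first step and replace the second by the inequality above.

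Another approach conditions on the history, as we do. The public likelihood ratio is a standard tool [5], and [3] uses it to locate the onset of a cascade. Reading an error probability off the likelihood ratio at a stopping time goes back to Wald [6]; see [7] for a recent use with cascades. We claim no novelty for that identity. Our point is that, together with the overshoot bound, it solves the planner's problem.

Finally, Section V borrows two ideas. For fixed symmetric barriers, the monotonicity of a walk's exit time in its bias is due to Peköz and Righter [8]. Our proof of it is the change of measure of Geng and Markowsky [9], written with path counts. The Appendix uses the path switching of Karlin and McGregor [10], which is applied to first-passage paths in [11].

## II. Model

The model is that of [3]. An item has value $V\in\{G,B\}$, each with probability $1/2$. Agents $n=1,2,\ldots$ choose in turn an action $A_n\in\{Y,N\}$. Action $N$ pays $0$. Action $Y$ pays $1/2$ if $V=G$ and $-1/2$ if $V=B$. Thus $Y$ is *correct* when $V=G$, and $N$ is correct when $V=B$.

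Each agent has a private binary signal that indicates the correct action with probability $p\in(1/2,1)$. He also sees a common record containing a *report* of each earlier action, flipped with probability $\epsilon\in[0,1/2)$. The state, the signal errors and the flips are mutually independent, and the parameters are commonly known. Each agent takes the action more likely to be correct, and follows his signal if indifferent.

The welfare of agent $n$ is his expected payoff,

$$W_n(\epsilon)=\frac{\mathbb P[A_n=Y\mid G]-\mathbb P[A_n=Y\mid B]}{4}=\frac{2\,\mathbb P[A_n\text{ is correct}]-1}{4}. \tag{1}$$

An agent who always follows his signal earns $F=(2p-1)/4$.

A planner may flip each report again, independently, with a publicly known probability $\epsilon_s$. The total error rate becomes

$$\epsilon'=\epsilon+(1-2\epsilon)\epsilon_s .$$

A value $\epsilon_s>1/2$ is equivalent to $1-\epsilon_s$ after relabeling the reports. The value $\epsilon_s=1/2$ makes the record useless and gives everyone $F$, so by (4) below it helps no agent and is asymptotically worse than adding nothing. We therefore let the planner choose any $\epsilon'\in[\epsilon,1/2)$.

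## III. Bayesian updates and welfare

### A. Error thresholds

If an agent follows his signal, his report shows the correct action with probability $a=p-(2p-1)\epsilon$. Define the *weights* of a signal and of such a report by

$$L=\log\frac{p}{1-p},\qquad d=\log\frac{a}{1-a}.$$

Let $\sigma(z)=1/(1+e^{-z})$, which converts log-odds into a probability. The weight $d\in(0,L]$ determines the error rate through the strictly decreasing function

$$\epsilon=\eta(d):=\frac{p-\sigma(d)}{2p-1}.$$

Let $k\ge2$ be the least integer with $kd>L$. By minimality,

$$L<kd\le L+d. \tag{2}$$

This is the overshoot bound. A given $k$ occurs exactly when $L/k<d\le L/(k-1)$, that is, when

$$\epsilon\in\mathcal I_k:=[\epsilon_k^*,\epsilon_{k+1}^*),\qquad \epsilon_k^*:=\eta\!\left(\frac{L}{k-1}\right).$$

These are the error thresholds of [3].

### B. Agent welfare

Let $h_n$ be the number of $Y$'s minus the number of $N$'s among the first $n$ reports. Let $T$ be the first $n$ with $|h_n|=k$.

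**Lemma 1.** *The time $T$ is almost surely finite. Agents $n\le T$ follow their signals. All later agents take the action favored by $h_T$, which, given the reports up to time $T$, is correct with probability $\sigma(kd)$.*

*Proof.* As long as his predecessors have followed their signals, agent $n$ sees a record that gives $G$ log-odds $d\,h_{n-1}$, by Bayes' rule. His signal adds $\pm L$. If $|h_{n-1}|<k$, then $|d\,h_{n-1}|\le L$, so he too follows his signal.

At time $T$ the log-odds are $\pm kd$, so the favored action is correct with probability $\sigma(kd)$. Since $kd>L$, the next agent takes it whatever his signal. His report therefore leaves the log-odds unchanged, and the same holds for each successor.

Almost surely, some $2k$ consecutive agents have correct signals and unflipped reports. If $T$ were infinite, they would move $h$ by $2k$ while keeping it inside $(-k,k)$, which is impossible. □

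Agent $n$ is thus correct with probability $p$ if $T\ge n$, and with probability $\sigma(kd)$ if $T<n$. By (1),

$$W_n(\epsilon)=F+\big(\Pi(\epsilon)-F\big)\,\mathbb P[T<n],\qquad \Pi(\epsilon):=\frac{2\sigma(kd)-1}{4}. \tag{3}$$

Since $\sigma(kd)>\sigma(L)=p$ and $T$ is finite,

$$F\le W_n(\epsilon)\uparrow\Pi(\epsilon)>F\qquad(n\to\infty). \tag{4}$$

So $\Pi$ is the asymptotic welfare, and also the limiting average welfare of the population.

## IV. How much noise should be added?

**Theorem 1** ([3, Theorem 3] and its consequence for late agents). *Let $p\in(1/2,1)$, $k\ge2$ and $\epsilon\in\mathcal I_k$. Put*

$$\tau_{k,\infty}=\eta\!\left(\frac{(k+1)L}{k^2}\right)=\frac1{1-2p}\left[\frac{1}{1+\left(\frac{1-p}{p}\right)^{(k+1)/k^2}}-p\right].$$

1) *The asymptotic welfare is maximized at $\epsilon_s=0$ or at $\epsilon_s=\dfrac{\epsilon^*_{k+1}-\epsilon}{1-2\epsilon}>0$, and nowhere else in $[0,1/2]$.*

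2) *The second choice is strictly better than the first if and only if $\epsilon>\tau_{k,\infty}$, and they tie if and only if $\epsilon=\tau_{k,\infty}$. Moreover, $\epsilon_k^*<\tau_{k,\infty}<\epsilon_{k+1}^*$.*

3) *If $\epsilon>\tau_{k,\infty}$, the second choice strictly raises the welfare of all but finitely many agents.*

*Proof.* The planner chooses a weight $d'\in(0,d]$, with corresponding integer $k'$. By (3), the aim is to maximize $k'd'$.

If $d'>L/k$, then $k'=k$, so $k'd'\le kd$. Equality holds exactly when $d'=d$, that is, when no noise is added.

If $d'\le L/k$, then (2) gives

$$k'd'\le L+d'\le L+L/k. \tag{5}$$

Equality holds throughout exactly when $d'=L/k$, that is, when $\epsilon'=\epsilon_{k+1}^*$. This proves 1).

The difference $(L+L/k)-kd$ has the sign of $(k+1)L/k^2-d$, which is the sign of $\epsilon-\tau_{k,\infty}$. Together with

$$\frac1k<\frac{k+1}{k^2}<\frac1{k-1},$$

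this proves 2).

If $\epsilon>\tau_{k,\infty}$, then $W_n(\epsilon_{k+1}^*)-W_n(\epsilon)$ has a positive limit by (4). This proves 3). □

## V. Which agents benefit?

We now turn to the other theorems of [3]. By (3), the only further quantity needed is $P_n(\epsilon):=\mathbb P[T<n]$.

### A. Effect of the error rate

Let $N_{k,j}$ count the paths from $0$ with steps $\pm1$ that first reach $\{-k,k\}$ at step $k+2j$. This number is positive for $k\ge2$ and $j\ge0$. By reflection, half of these paths end at each barrier. Given $V$, each step before the cascade points toward the correct action with probability $a$. Hence

$$\mathbb P[T=k+2j]=\tfrac12\big(a^k+(1-a)^k\big)N_{k,j}\,x^j,\qquad x:=a(1-a), \tag{6}$$

where the term with $(1-a)^k$ accounts for wrong cascades. Both $x$ and $1-a$ increase strictly with $\epsilon$. On $\mathcal I_k$, formula (6) shows that $P_n$ is continuous, and positive exactly when $n>k$.

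**Lemma 2.** *For each $n$, $P_n$ is non-increasing on $[0,1/2)$.*

*Proof.* Regard $T$ as the exit time from $(-k,k)$ of a walk with bias $a$, with $k$ and $a$ as separate parameters. Raising $k$ delays the exit on every path.

Now fix $k$. If $n\le k$, then $\mathbb P[T<n]=0$. Otherwise let $m$ be the largest integer with $k+2m<n$. The exit time is almost surely finite, so (6) gives

$$\frac{\mathbb P[T\ge n]}{\mathbb P[T<n]}=\frac{\sum_{j>m}N_{k,j}\,x^{j-m}}{\sum_{j\le m}N_{k,j}\,x^{j-m}} .$$

As $x$ grows, the numerator increases and the denominator does not. Since raising $\epsilon$ raises $x$ and does not lower $k$, the lemma follows. □

Let $u_n$ and $v_n$ be the probabilities that the first $n$ reports trigger a wrong and a correct cascade, respectively.

**Theorem 2** ([3, Theorems 1 and 2]). *Fix $p\in(1/2,1)$ and $k\ge2$, and let $\epsilon$ range over $\mathcal I_k$.*

1) *For $n\ge k$, $u_n$ is strictly increasing and $v_n$ is strictly decreasing in $\epsilon$.*

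2) *$W_n$ is at least $F$, is non-decreasing in $n$, and converges to*
$$\Pi(\epsilon)=F+\frac12\left[\frac{1}{1+\left(\frac{1-a}{a}\right)^k}-p\right].$$

3) *For $n>k$, $W_n$ is continuous and strictly decreasing in $\epsilon$, and tends to $F$ as $\epsilon\uparrow\epsilon_{k+1}^*$.*

The restrictions on $n$ are implicit in [3]. They are needed for strictness, since $u_n=v_n=0$ for $n<k$ and $W_n=F$ for $n\le k$.

*Proof.* 1) By (6),
$$u_n=\tfrac12(1-a)^k\sum_{j:\,k+2j\le n}N_{k,j}\,x^j,$$
and every term increases strictly. By Lemma 1, $v_n=\sigma(kd)P_{n+1}$. The first factor decreases strictly, and the second is positive and non-increasing.

2) This restates (3) and (4).

3) In (3), the factor $\Pi-F$ is continuous and decreases strictly to $0$ as $d\downarrow L/k$. The factor $P_n$ is continuous, positive and non-increasing. □

### B. Individual thresholds

Say that agent $n$ *benefits* at $\epsilon$ if $W_n(\epsilon')>W_n(\epsilon)$ for some $\epsilon'\in(\epsilon,1/2)$. The case $k=2$ of the next result contains [3, Theorem 4].

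**Theorem 3.** *Fix $p\in(1/2,1)$ and $k\ge2$, and let $\epsilon$ range over $\mathcal I_k$. Agents $n\le k+1$ never benefit. For each $n\ge k+2$ there is $\tau_{k,n}\in(\epsilon_k^*,\epsilon_{k+1}^*)$ such that agent $n$ benefits if and only if $\epsilon>\tau_{k,n}$. These thresholds satisfy:*

1) *$\tau_{k,n+2}<\tau_{k,n}$, and $\tau_{k,n}\to\tau_{k,\infty}$ as $n\to\infty$;*

2) *$\tau_{k,n+1}>\tau_{k,n}$ when $n-k$ is even.*

*Proof.* Write $\epsilon^*=\epsilon_{k+1}^*$. On $[\epsilon^*,1/2)$, both $\Pi-F$ and $P_n$ are largest at $\epsilon^*$, by (5) and Lemma 2. By (3), so is $W_n$. Raising the error rate within $\mathcal I_k$ never helps, by Theorem 2. Hence agent $n$ benefits exactly when $W_n(\epsilon^*)>W_n(\epsilon)$.

For $n\le k+1$ this fails, since $W_n(\epsilon^*)=F$. For $n\ge k+2$, Lemma 2 and the inequality $(k+1)L/k<kL/(k-1)$ give
$$F<W_n(\epsilon^*)<W_n(\epsilon_k^*).$$
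Part 3) of Theorem 2 now yields $\tau_{k,n}$ as the unique point of $\mathcal I_k$ where $W_n$ equals $W_n(\epsilon^*)$.

The difference $W_n(\epsilon^*)-W_n(\epsilon)$ has the sign of $\epsilon-\tau_{k,n}$. By Theorem 1, its limit has the sign of $\epsilon-\tau_{k,\infty}$. Therefore $\tau_{k,n}\to\tau_{k,\infty}$.

To order the thresholds, put $R_n=P_n(\epsilon^*)/P_n(\epsilon)$. By (3), the same difference has the sign of
$$R_n-\frac{\Pi(\epsilon)-F}{\Pi(\epsilon^*)-F}.$$
So if $R_{n'}>R_n$ on $\mathcal I_k$, evaluating at $\epsilon=\tau_{k,n}$ shows that $\tau_{k,n'}<\tau_{k,n}$.

Let $w_j=\mathbb P[T=k+2j]$ at error rate $\epsilon$, let $w_j^*=\mathbb P[T=k+1+2j]$ at error rate $\epsilon^*$, and set $w_{-1}^*=0$. For $m\ge0$,

$$R_{k+2+2m}=\frac{\sum_{j=0}^{m}w_j^*}{\sum_{j=0}^{m}w_j},\qquad R_{k+3+2m}=\frac{\sum_{j=0}^{m+1}w_{j-1}^*}{\sum_{j=0}^{m+1}w_j}. \tag{7}$$

The numerators agree and the second denominator is larger. This proves 2).

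The ratios in (7) are running averages, with weights $w_j$, of the sequences $w_j^*/w_j$ and $w_{j-1}^*/w_j$. Both sequences, and hence both averages, increase strictly provided that

$$\frac{w_{j+1}}{w_j}<\frac{w_{i+1}^*}{w_i^*}\qquad(0\le i\le j). \tag{8}$$

So 1) follows from (8).

Let $x^*>x$ be the value of $x$ at $\epsilon^*$. Of the four two-step moves from $0$, two return to $0$ and two reach $\pm2$. Of the four from $\pm1$, three end in $\{-1,1\}$ and one reaches $\pm3$. Thus $N_{2,j}=2\cdot2^j$ and $N_{3,j}=2\cdot3^j$. For $k=2$, inequality (8) therefore reads $2x<3x^*$, which is true. The Appendix proves (8) for general $k$. □

In particular, $\tau_{k,n}>\tau_{k,\infty}$ for all $n\ge k+2$. So at any error rate below $1/2$, if one agent benefits, then all but finitely many do.

## VI. Conclusions

In the model of [3], asymptotic welfare is an increasing function of the evidence $kd$ that starts a cascade. Noise helps when it increases the amount by which this evidence overshoots a private signal. The overshoot is at most the weight of one report, so the planner never gains by going past the next error threshold. The argument relies on symmetry, which makes all cascades start with the same amount of evidence. With one-sided errors, as in [12], the overshoot is in general random, and this proof does not apply.

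## Appendix: Proof of (8) for general $k$

This appendix is needed only for the cases $k\ge3$ of Theorem 3, which go beyond [3]. By (6) and $x<x^*$, it suffices to show that

$$N_{k,j+1}\,N_{k+1,i}\le N_{k,j}\,N_{k+1,i+1}\qquad(0\le i\le j).$$

Take a pair of paths $(X,Z)$ counted on the left. Start $X$ at time $0$, so that it first reaches $\pm k$ at time $t=k+2j+2$. Start $Z$ at time $2$, so that it first reaches $\pm(k+1)$ at time $s=k+2i+3$. Since $i\le j$, we have $s-1\le t$.

The difference $|X|-|Z|$ is even and changes by at most $2$ per step. It is nonnegative at time $2$, and nonpositive at time $s-1$, when $|Z|=k$. It therefore vanishes for the first time at some $r\in[2,s-1]$. At times in $[2,r)$ we have $|Z|<|X|<k$.

Exchange the parts of the two paths after time $r$, reflecting both parts if $X_r=-Z_r\ne0$. The new path starting at time $2$ first reaches $\pm k$ at time $t$, after $k+2j$ steps. The new path starting at time $0$ first reaches $\pm(k+1)$ at time $s=(k+1)+2(i+1)$. So the new pair is counted on the right.

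The absolute values of the new paths also first agree at time $r$, and repeating the exchange recovers $(X,Z)$. The map is therefore injective. □
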